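# The Lifetime of Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenfeld, Ravikumar and Risteski (2021) study Invariant Risk Minimization (IRM) through a penalized objective in which the featurizer and the classifier are both trained. We ask how long this objective keeps an invariant predictor once training has found one. In their linear Gaussian model, with any number of environments, gradient flow converges to the solution of Empirical Risk Minimization (ERM) or to the zero predictor. With enough environments and a large penalty weight $\lambda$, an open set of initializations first learns the optimal invariant predictor and then abandons it abruptly, at time $(1+o(1))\lambda\log\lambda/C$. We compute $C$ exactly. The same lifetime holds for smooth non-linear networks at every non-degenerate solution of IRM that is not stationary for ERM, with $C$ the mean squared Lagrange multiplier. Finally, weight decay $\rho$ has a sharp threshold: invariance is permanent if $2\lambda\rho>C$ and temporary if $2\lambda\rho<C$.

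## 1 Introduction

IRM (Arjovsky et al., 2019) looks for features on which one classifier is optimal in every training environment. The aim is a predictor that ignores correlations which may change at test time. Most theory for IRM asks which predictors satisfy this constraint and which of them has the lowest risk.

Rosenfeld et al. (2021) carried out such an analysis in a Gaussian latent variable model. Their positive result concerns linear featurizers, when the number of environments exceeds the dimension of the environmental features. Their experiment also reports something their theory does not address: training often fell back to ERM unless the penalty weight and learning rate were chosen with care.

Their penalized objective differs from the usual IRMv1 in that it trains the classifier. Shrinking the features and enlarging the classifier then lowers the penalty without changing any prediction. Arjovsky et al. noticed this and froze the classifier, but other penalties on features, such as moment matching, are routinely used with a trained one. The rescaling argument determines the infimum of the objective. It does not say what training does, and at an invariant predictor, where the penalty is already zero, rescaling gains nothing. This leads to our question:

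> *Once training has found the invariant predictor, how long does it keep it?*

We answer it with the exact leading constant. For a long period the predictions barely move while the norm of the classifier grows exponentially. When its square becomes comparable to $\lambda$, the predictor leaves. The growth rate is set by the Lagrange multipliers of the constrained problem, and the same number determines how much weight decay stops the growth.

## 2 Related work

The closest observation is the rescaling argument of Arjovsky et al. (2019, Section 3.1). Kamath et al. (2021) describe the minimizers of IRMv1 along $\lambda$ in a two-bit model, and Wang et al. (2026) compare invariance objectives through low-order expansions. Lin et al. (2022) show that IRM can reduce to ERM through overfitting, which is absent here because we use population risks. Zhang et al. (2022) observe empirically that several objectives drift away from an invariant initialization. We know of no earlier result giving the time at which invariance is lost, or the weight decay needed to keep it.

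Our proofs build on several known ideas. Gradient flow conserves the imbalance between consecutive linear layers (Arora et al., 2018; Du et al., 2018), and weight decay damps it (Kunin et al., 2021). We use a version in which the penalty makes it increase. Weight decay on a product of factors induces an unsquared norm (Neyshabur et al., 2015), and unsquared penalties are exact beyond the norm of the multiplier (Han and Mangasarian, 1979). Lemma C.3 is a standard fast–slow argument (compare Katzenberger, 1991). Lyu et al. (2024) prove a sharp delayed transition of a different kind, in which weight decay causes generalization.

## 3 Model and Informal Results

We use the model of Rosenfeld et al. with balanced labels, as in their experiment. In environment $e\in\{1,\dots,E\}$, the label $y$ is uniform on $\{\pm1\}$. Given $y$, we draw independently
$$z_c\sim\mathcal N(y\mu_c,\sigma_c^2I_{d_c}),\qquad z_e\sim\mathcal N(y\mu_e,\sigma_e^2I_{d_e}),$$
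and observe $x=f(z_c,z_e)$. Here $f$ is injective, $\mu_c\ne0$, and the variances are positive. The *optimal invariant predictor* has logit $\beta_c^Tz_c$, where $\beta_c=2\mu_c/\sigma_c^2$. The loss is $\ell(m)=\log(1+e^{-m})$, applied to the margin $m$, which is $y$ times the logit.

The featurizer is $\Phi(x)=W\psi_\theta(x)$, with last layer $W\in\mathbb R^{k\times d}$, and the classifier is $\beta\in\mathbb R^k$. The parameters are $\Theta=(\theta,W,\beta)$, but predictions depend only on
$$p=(\theta,w),\qquad w=W^T\beta .$$
Write $R^e(p)$ for the risk in environment $e$, assumed $C^3$. Write $\operatorname{avg}$ for the average over environments, and $R=\operatorname{avg}R^e$. We study gradient flow $\dot\Theta=-\nabla J$ on
$$J=R+\lambda Q+\frac\rho2\|\Theta\|^2,\qquad Q=\operatorname{avg}\|\nabla_\beta R^e\|^2,\qquad \rho=\frac{\tau}{2\lambda},\tag{1}$$
where $\tau\ge0$ is fixed. For $\tau=0$ this is Equation 5 of Rosenfeld et al.

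**Remarks on the model.** In the *linear regime*, $f$ is linear, $\psi_\theta(x)=x$ and $p=w$. Directions orthogonal to the range of $f$ do not affect predictions, so we take $f$ invertible. By symmetry, an intercept started at zero stays there and adds no penalty, so we omit it. The risk $R$ is then smooth and coercive, with positive definite Hessian. We write $w_{\rm ERM}$ for its minimizer and $w^*$ for the optimal invariant predictor.

**Theorem 3.1 (Informal, Linear).** *Without weight decay, any run whose objective drops below $\log2$ converges to ERM, whatever $\lambda$ and $E$ are.*

**Theorem 3.2 (Informal, Linear).** *With $E>d_e$ generic environments and large $\lambda$, an open set of runs learns $w^*$ in time $O(\log\lambda)$. These runs keep it until time $\lambda\log\lambda/C$ and then switch to $w_{\rm ERM}$.*

**Theorem 3.3 (Informal, Non-linear).** *Consider a non-degenerate solution of IRM whose Lagrange multipliers have mean square $C>0$. It lasts for time $\lambda\log\lambda/(C-\tau)$ if $\tau<C$, and forever if $\tau>C$.*

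**Extensions to other objectives.** Appendix E gives the same law for penalties that match feature means or classifier gradients. Covariance matching has the shorter lifetime $\Theta(\lambda)$.

## 4 Background on the Penalized Objective

Let $g_e=\nabla_wR^e$, so that $\nabla_\beta R^e=Wg_e$. The IRMv1 penalty is
$$P(p)=\operatorname{avg}h_e(p)^2,\qquad h_e=w^Tg_e .$$
Put $b=\|\beta\|^2$. For $b>0$, let $\Pi$ be the orthogonal projection onto $\beta^\perp$ and let $\Psi=\Pi W$. Then
$$W=\frac{\beta w^T}{b}+\Psi,\qquad Q=\frac Pb+Q_\perp,\qquad Q_\perp=\operatorname{avg}\|\Psi g_e\|^2 .\tag{2}$$
So a predictor has a factorization with $Q=0$ exactly when $P=0$, and constrained IRM minimizes $R$ subject to $h_e=0$ for all $e$. When $\Psi=0$, the penalty in (1) is that of IRMv1 with weight $\lambda/b$. Training can change this weight, and the following identities describe how.

**Proposition 4.1.** *Let $M=\beta\beta^T-WW^T$, $D=\operatorname{tr}M$ and $\Gamma=\operatorname{avg}(Wg_e)(Wg_e)^T$. Along the flow,*
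$$\dot M=4\lambda\Gamma-2\rho M,\qquad \dot D=4\lambda Q-\tau D/\lambda .\tag{3}$$
*If $\tau=0$, then also*
$$2\lambda Q=\langle W,\nabla_WJ\rangle-\beta^T\nabla_\beta J .\tag{4}$$

In particular, without weight decay every stationary point of $J$ has $Q=0$, and is therefore stationary for the unpenalized risk.

## 5 The Collapse of IRM in the Linear Regime

Our first result needs no condition on the environments.

**Theorem 5.1 (Collapse).** *Consider the linear regime with $\tau=0$.*

1. *For every $\lambda>0$ and every initialization, $w_t\to w_{\rm ERM}$ or $w_t\to0$. The first alternative holds if $J<\log2$ at some time, or if $\|\beta_0\|>\|W_0\|_F$ at initialization.*
2. *For all $L,\epsilon>0$ there is $K$ such that the following holds for large $\lambda$. If $\|\Theta_0\|\le L$ and $J(\Theta_0)\le\log2-1/L$, then $R(w_t)\le\min R+\epsilon$ for all $t\ge K\lambda\log\lambda$.*

We now show that the time scale $\lambda\log\lambda$ is attained, and that the run spends it at the optimal invariant predictor. Define
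$$\bar\mu=\operatorname{avg}\mu_e,\qquad \Sigma=\operatorname{avg}(\mu_e-\bar\mu)(\mu_e-\bar\mu)^T .$$

**Assumption 1.** $\Sigma$ is invertible and $\bar\mu\neq0$.

For generic means this holds exactly when $E>d_e$. Let $V=4\|\mu_c\|^2/\sigma_c^2$, so that the margin of $w^*$ is $m\sim\mathcal N(V/2,V)$. Set
$$A=\mathbb E|\ell'(m)|,\qquad B=\frac{\mathbb E\,[m^2|\ell'(m)|]}V,\qquad C=\frac{A^2}{B^2}\,\bar\mu^T\Sigma^{-1}\bar\mu .\tag{5}$$
Let $\Theta^*$ be any factorization of $w^*$ with $\Phi(x)=W_cz_c$ and $W_c$ of full row rank. One example is $\Phi(x)=z_c$ with $\beta=\beta_c$.

**Theorem 5.2 (Linear case).** *Consider the linear regime with $\tau=0$, under Assumption 1, and let $T_\lambda=\lambda\log\lambda/C$. There are a neighborhood $U$ of $\Theta^*$ and a constant $K$, both independent of $\lambda$, such that for every $\epsilon\in(0,1)$,*
$$\sup_{K\log\lambda\le t\le(1-\epsilon)T_\lambda}\|w_t-w^*\|\to0,\qquad \sup_{t\ge(1+\epsilon)T_\lambda}\|w_t-w_{\rm ERM}\|\to0$$
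*as $\lambda\to\infty$, uniformly over initializations in $U$.*

Since $\bar\mu\ne0$, the ERM solution puts non-zero weight on $z_e$ (see Lemma C.2). Its error over unseen environments can therefore be arbitrarily close to one.

The lifetime does not depend on $f$, on $k$ or on the variances $\sigma_e^2$. The environments enter only through $\bar\mu^T\Sigma^{-1}\bar\mu$, which compares their shared bias with their diversity. If the means are drawn independently from $\mathcal N(\mu_0,s^2I)$ and $E>d_e+2$, the formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\,[\bar\mu^T\Sigma^{-1}\bar\mu]=\frac{E\|\mu_0\|^2/s^2+d_e}{E-d_e-2}.$$
Additional environments thus help a great deal just above $E=d_e$. For $\mu_0\ne0$, their benefit saturates.

*Proof Sketch.* The flow quickly reaches a point near $w^*$. For $b\ll\lambda$, the least value of $R+\lambda P/b$ near $w^*$ is about $R(w^*)-Cb/(4\lambda)$. As a function of $\beta$, this is a shallow inverted parabola. Descending it gives $b\approx e^{Ct/\lambda}$, so the effective weight $\lambda/b$ falls to order one at time $T_\lambda$. The remaining passage to ERM takes time $o(T_\lambda)$. The full proofs are in Appendix C.

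## 6 The Lifetime of IRM in the Non-Linear Regime

The mechanism is local. It needs only the following property of a solution, with no further condition on the data or on $\psi_\theta$.

**Definition 1.** Let $p^*=(\theta^*,w^*)$ satisfy $w^*\ne0$ and $P(p^*)=0$, and write $R^*=R(p^*)$. We call $p^*$ *regular with constant $C>0$* if:

- **(R1)** For each $\epsilon>0$ there is $c>0$ such that, for all $p$ in some neighborhood of $p^*$,
$$R(p)\ge R^*+c\|p-p^*\|^2-\sqrt{(C+\epsilon)P(p)} .$$
- **(R2)** Some vector $\xi$ satisfies $\xi^T\nabla R(p^*)=-1$ and $\operatorname{avg}(\xi^T\nabla h_e(p^*))^2=1/C$.

In words, a small constraint violation $\sqrt P$ can lower the risk by about $\sqrt{CP}$ and no more. The usual second-order conditions for a constrained minimum imply regularity with $C=\operatorname{avg}\nu_e^2$, provided the Lagrange multipliers $\nu_e$ are not all zero (Lemma D.1). Under Assumption 1, the linear predictor $w^*$ is regular with the constant in (5) (Lemma C.2).

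**Theorem 6.1 (Non-linear case).** *Let $p^*$ be regular with constant $C$, and let $\tau\neq C$. There is $r_0>0$ such that the following holds for every $L>0$ and $r\in(0,r_0]$. Suppose*
$$\|\Theta_0\|\le L,\qquad\|p_0-p^*\|\le r_0,\qquad J(\Theta_0)\le R^*+L/\lambda,\tag{6}$$
*and let $T(r)=\inf\{t:\|p_t-p^*\|\ge r\}$. As $\lambda\to\infty$, uniformly over such initializations:*

1. *If $\tau<C$, then $T(r)=(1+o(1))\dfrac{\lambda\log\lambda}{C-\tau}$.*
2. *If $\tau>C$, then $\sup_{t\ge0}\|p_t-p^*\|=O(\lambda^{-1/2})$.*

Any fixed factorization of $p^*$ with $Q=0$ satisfies (6) for a suitable $L$. In the linear regime under Assumption 1, a whole neighborhood of $\Theta^*$ reaches (6) in time $O(\log\lambda)$ (Lemma C.3). There the critical weight decay is
$$\rho_{\rm crit}=\frac{A^2}{2\lambda B^2}\,\bar\mu^T\Sigma^{-1}\bar\mu .$$

The threshold also has a static explanation. In the linear regime, minimizing (1) over the factorizations of a given $w$ yields $R+\sqrt{\tau P+\rho^2\|w\|^2}$, by (2). As $\lambda\to\infty$ this tends to $R+\sqrt{\tau P}$. By (R1) and (R2), $w^*$ is a local minimum of the limit when $\tau>C$ and is not one when $\tau<C$.

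*Proof Sketch.* For the lower bound on $T(r)$, (R1) limits how far the objective can fall at a given $b$. This limits the movement of $\beta$, and Grönwall's inequality gives the sharp growth rate. For the upper bound, (R2) shows that holding the predictor in place requires $4\lambda Q\gtrsim Cb/\lambda$, so (3) forces growth at the same rate. The unused features $\Psi$ could help to hold the predictor, but the matrix identity in (3) shows that they can do so only for total time $O(\lambda)$. The full proof is in Appendix D.

## 7 Conclusion

With a trained classifier, invariance is a stage of training whose length can be computed. A larger penalty weight postpones its end, and weight decay above $C/(2\lambda)$ prevents it. Freezing the classifier, as IRMv1 does, also prevents it, by (7) below with $b$ constant.

Our results concern population gradient flow. They give a possible cause of the collapse reported by Rosenfeld et al., but do not establish what happened in that experiment. Finite step sizes, gradient noise, non-isolated solutions and the critical case $\tau=C$ remain open.

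## A Notation for the Appendix

The letters $K,c$ denote positive constants that may change between occurrences. They may depend on the risks, $k$, $L$, $\tau$ and fixed tolerances, but never on $\lambda$ or $t$. Except in Theorem 5.1(1), $\lambda$ is taken sufficiently large.

Since $J\ge0$,
$$\int_0^t\|\dot\Theta\|^2=J_0-J_t\le J_0,\qquad\|\Theta_t-\Theta_0\|\le\sqrt{tJ_0},$$
so the flow exists for all time. Appendix F uses only Appendix B. Appendix D builds on these two, and Appendix C uses all three.

## B Proof of Proposition 4.1

Let $G=\operatorname{avg}g_eg_e^T$ and $u=\nabla_wR+2\lambda\operatorname{avg}(\partial_wg_e)^TW^TWg_e$. The chain rule gives
$$\nabla_WJ=\beta u^T+2\lambda WG+\rho W,\qquad\nabla_\beta J=Wu+\rho\beta .$$
Substitute these into $\dot M$ and into the right side of (4). In both cases the terms containing $u$ cancel. The claims follow from $WGW^T=\Gamma$ and $\operatorname{tr}\Gamma=Q$. ∎

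## C Results from Section 5

### C.1 Proof of Theorem 5.1

Under the hypotheses of part 2, $R(w_t)\le\log2-1/L$ for all $t$. Since $R(0)=\log2$, this keeps $w_t$ in a compact set not containing $0$, and Lemma F.2 applies on $[0,\infty)$.

**Lemma C.1.** *Assume the hypotheses of Theorem 5.1(2), and fix $\delta>0$. If $b_T\ge\delta\lambda$ and $\Lambda\ge1$, then $J_t\le\min R+K\Lambda^{-1/6}$ for all $t\ge T+\Lambda\lambda$, with $K$ independent of $\Lambda$ and $T$.*

*Proof.* The quantity $D$ is nondecreasing and $b-K\le D\le b$. Hence $b\ge c\lambda$ after time $T$. By Lemma F.1, $\int_0^\infty(\|\nabla J\|^2+\lambda Q_\perp)\le K$. At some time in $[T,T+\Lambda\lambda]$ we therefore have
$$\|\nabla J\|^2+\lambda Q_\perp\le K/(\Lambda\lambda).$$
Work at this time, and put $S=\lambda P/b$. By (4), $S\le K\sqrt b\,\|\nabla J\|$, so $S^2\le Kb/(\Lambda\lambda)$. Since $P$ is bounded, also $S\le K\lambda/b$. Multiplying gives $S^3\le K/\Lambda$.

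In Lemma F.2 we now have $\mathrm{err}\le K\Lambda^{-1/2}$ and $(\lambda/b)\sqrt P=\sqrt{\lambda S/b}\le K\Lambda^{-1/6}$. Thus $\|\nabla R\|\le K\Lambda^{-1/6}$. By convexity,
$$J-\min R\le K\|\nabla R\|+S+\lambda Q_\perp\le K\Lambda^{-1/6}.$$
The bound persists because $J$ is nonincreasing. ∎

*Proof of part 1.* Coercivity bounds $w_t$, and Lemma F.1 then bounds $W_t$. Since $\|\nabla J\|^2$ is integrable, there are times $t_n\to\infty$ with $t_n\|\nabla J\|^2\to0$. Along them $\|\Theta\|\,\|\nabla J\|\to0$, so (4) gives $Q\to0$. It follows that $WG\to0$ and $u-\nabla R\to0$. The formula for $\nabla_WJ$ then gives $\|\beta\|\,\|u\|\to0$.

Suppose $\|\beta_{t_n}\|$ is bounded below along a subsequence. Along it, $\nabla R\to0$ and $J\to\min R$. As $J$ is nonincreasing and $R\le J$, we obtain $w_t\to w_{\rm ERM}$.

Otherwise $\beta_{t_n}\to0$. Then $J$ decreases to $\log2$, and monotonicity of $D$ gives $D\le0$ at all times. Either extra hypothesis rules this case out. When it does occur, $b\le\|W\|_F^2$, so the trajectory is bounded and all its limit points are stationary. Each has $Q=0$, $\beta\nabla R^T=0$ and $R(w)=R(0)$. If $\beta=0$, then $w=0$. If $\nabla R=0$, uniqueness of the minimizer again gives $w=0$. Hence $w_t\to0$. ∎

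*Proof of part 2.* While $J>\min R+\epsilon$, either $\lambda Q\ge\epsilon/2$ or $\|\nabla R\|\ge c$. In the second case, if $\mathrm{err}$ is below a small constant, Lemma F.2 gives $(\lambda/b)\sqrt P\ge c$, and so $\lambda Q\ge cb/\lambda$. The times at which $\mathrm{err}$ exceeds that constant have total length at most $K\lambda$. At all other such times,
$$\dot D\ge c\min\{1,\ \max(D,b_{\min})/\lambda\}.$$
Moreover $\dot D\ge0$ always. So by time $K\lambda\log\lambda$, either $J\le\min R+\epsilon$ or $b\ge D\ge\lambda$. In the latter case, apply Lemma C.1 with a large constant $\Lambda$. ∎

### C.2 Proof of Theorem 5.2

Write $w^Tx=a^Tz_c+v^Tz_e$, so that $w^*$ corresponds to $(a,v)=(\beta_c,0)$.

**Lemma C.2.** *Under Assumption 1, $\nabla_vR(w^*)=-A\bar\mu$, and $w^*$ is regular with the constant $C$ in (5).*

*Proof.* At $w^*$ the margin $m$ is independent of $yz_e$, whose mean is $\mu_e$. Hence $\nabla_vR^e=-A\mu_e$. Also $\nabla_aR^e=0$, because $\beta_c$ is the Bayes classifier for $z_c$. Thus $h_e(w^*)=0$.

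In general $h_e=\mathbb E[m\ell'(m)]$. At $w^*$, Gaussian integration by parts and $\mathbb E[m\ell'(m)]=0$ give
$$\mathbb E[\ell'(m)+m\ell''(m)]=V^{-1}\,\mathbb E[(m-V/2)\,m\ell'(m)]=-B .$$
So $\nabla_vh_e(w^*)=-B\mu_e$. The derivative of $h_e$ in the direction $w^*$ is $\mathbb E[m^2\ell''(m)]$, which is positive and independent of $e$.

Put $\chi=\bar\mu^T\Sigma^{-1}\bar\mu$. For (R2), take $\xi$ with $v$-component $\xi_v=\Sigma^{-1}\bar\mu/(A\chi)$. Choose its $a$-component to be the multiple of $\beta_c$ for which $\operatorname{avg}\xi^T\nabla h_e=0$. Then $\xi^T\nabla R=-1$ and $\xi^T\nabla h_e=-B\xi_v^T(\mu_e-\bar\mu)$. The latter has mean square $B^2/(A^2\chi)=1/C$.

For (R1), local strong convexity and Cauchy–Schwarz give
$$R(w)\ge R^*+c\|w-w^*\|^2-A\sqrt{\chi\,v^T\Sigma v}.$$
Next, $h_e(a,v)=h_e(a,0)-B\mu_e^Tv+O(\|w-w^*\|\,\|v\|)$, and $h_e(a,0)$ does not depend on $e$. A mean square is at least the variance, so
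$$\sqrt P\ge\big(B-O(\|w-w^*\|)\big)\sqrt{v^T\Sigma v}.$$
Combining the last two displays proves (R1). ∎

**Lemma C.3.** *Fix $\tau\ge0$ and a neighborhood $U'$ of $\Theta^*$. Under Assumption 1, there is a neighborhood $U$, independent of $\lambda$, from which the flow reaches $J\le R^*+K/\lambda$ within time $K\log\lambda$ without leaving $U'$.*

*Proof.* Write $\Phi(x)=W_cz_c+W_vz_e$, and shrink $U'$ as needed. Let $\mathcal F$ be the manifold
$$W_v=0,\qquad\beta=(W_cW_c^T)^{-1}W_c\beta_c ,$$
parametrized by $W_c$. On $\mathcal F$, $\beta$ is the Bayes classifier for the features in every environment, so $Q=0$.

*The penalty near $\mathcal F$.* We have $Wg_e=\mathbb E[\ell'(m)\,y\Phi(x)]$. Its derivative at $\Theta^*$ in a direction $(\delta W_v,\delta\beta)$ is
$$H\,\delta\beta-(AI-q\beta^T)\,\delta W_v\,\mu_e,$$
where $H=\mathbb E[\ell''(m)\Phi\Phi^T]\succ0$ and $q=\mathbb E[\ell''(m)\,y\Phi]$. Since $\beta^Tq=\mathbb E[m\ell''(m)]=A-B$, the matrix $AI-q\beta^T$ has determinant $A^{k-1}B\ne0$. The $\mu_e$ affinely span $\mathbb R^{d_e}$, so this derivative vanishes for all $e$ only if $\delta W_v=0$ and $\delta\beta=0$.

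Thus, at points of $\mathcal F$ near $\Theta^*$, the kernel of $\nabla^2Q$ is exactly the tangent space. Let $\Theta'$ be the point of $\mathcal F$ nearest to $\Theta$, at distance $\Delta$. Taylor expansion gives $Q\asymp\Delta^2$ and $\|\nabla Q\|\asymp\Delta$. It also shows that the component of $\nabla Q(\Theta)$ tangent to $\mathcal F$ at $\Theta'$ is $O(\Delta^2)$.

*The risk on $\mathcal F$.* Here $a=W_c^T\beta$ is the projection of $\beta_c$ onto the row space of $W_c$. The margin is $\mathcal N(s/2,s)$ with $s=V-\sigma_c^2\|\beta_c-a\|^2$. The derivative of the risk in $s$ is $\frac12\mathbb E[\ell'+\ell'']=-\frac12\mathbb E[(\ell')^2]<0$. The gradient of $\|\beta_c-a\|^2$ in $W_c$ is $-2\beta(\beta_c-a)^T$. Hence the gradient of $R$ along $\mathcal F$ satisfies $\|\nabla_{\mathcal F}R\|^2\ge c(R-R^*)$.

*First phase.* For a large constant $K_1$, the condition $Q\ge K_1/\lambda^2$ implies
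$$\dot Q\le-\tfrac\lambda2\|\nabla Q\|^2,\qquad\|\dot\Theta\|\le2\lambda\|\nabla Q\| .$$
Therefore $\dot Q\le-c\lambda Q$ and $\|\dot\Theta\|\le-K\frac d{dt}\sqrt Q$. The flow reaches $Q\le K_1/\lambda^2$ in time $O(\lambda^{-1}\log\lambda)$, along a path of length $O(\sqrt{Q_0})$. This bound on $Q$ persists while the flow is in $U'$.

*Second phase.* Now $\Delta=O(1/\lambda)$, so for some constant $K_2$,
$$J\le R(\Theta')+K_2/\lambda,\qquad\|\nabla J\|\ge\|\nabla_{\mathcal F}R(\Theta')\|-K_2/\lambda .$$
While $J-R^*\ge2K_2/\lambda$, these give $\|\nabla J\|^2\ge c(J-R^*)$. So $J-R^*$ decays exponentially, and $\|\dot\Theta\|\le-K\frac d{dt}\sqrt{J-R^*}$. This phase lasts for time $O(\log\lambda)$.

Both path lengths are arbitrarily small when $U$ is small and $\lambda$ is large. The flow therefore stays in $U'$ throughout. ∎

*Proof of Theorem 5.2.* By Lemmas C.2 and C.3, the flow satisfies (6) at some time $t_1\le K\log\lambda$. Restart the clock there. Theorem 6.1, applied for each fixed small $r$, gives the first limit.

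At time $T(r_0)=(1+o(1))T_\lambda$, inequality (8) below gives $b\ge c\lambda$. Since $R^*<\log2$, Lemma C.1 applies. Taking $\Lambda=\sqrt{\log\lambda}$ shows that $R(w_t)\to\min R$ uniformly over $t\ge(1+\epsilon)T_\lambda$. This gives the second limit. ∎

## D Theorem 6.1 and Discussion

### D.1 Proof of Theorem 6.1

For any $C'>0$ we have $\lambda P/b-\sqrt{C'P}\ge-C'b/(4\lambda)$. Combine this with (2) and (R1). For each $\epsilon>0$, on some closed ball of radius $r_\epsilon\le\|w^*\|/2$ about $p^*$,
$$J\ge R^*+c\|p-p^*\|^2-\frac{(C+\epsilon-\tau)\,b}{4\lambda}.\tag{7}$$

**The case $\tau>C$.** Take $\epsilon=\tau-C$ and $r_0=r_\epsilon$. While $p_t$ is in this ball, (6) and (7) give $c\|p_t-p^*\|^2\le L/\lambda$. By continuity it never reaches the boundary.

**The case $\tau<C$.** Put $C_0=(C+\tau)/2$. Let $\xi$ be as in (R2). For each $C'\in(0,C)$, continuity gives a radius $s(C')>0$ and a number $\zeta\in(0,1)$ such that, whenever $\|p-p^*\|\le s(C')$,
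$$-\xi^T\nabla R(p)\ge1-\zeta/2,\qquad\operatorname{avg}(\xi^T\nabla h_e(p))^2\le(1-\zeta)^2/C' .$$
Take $r_0=\min\{r_1,s(C_0)\}$. By (7) with $\epsilon=1$,
$$\|p_t-p^*\|^2\le K(1+b_t)/\lambda\qquad\text{for }t\le T(r_0).\tag{8}$$
In particular, $\|p_0-p^*\|=O(\lambda^{-1/2})$.

*Lower bound.* Fix $\epsilon>0$. Put $r'=\min(r,r_\epsilon)$ and $\alpha=(C+\epsilon-\tau)/(4\lambda)$. For $t\le T(r')$, (7) gives
$$\int_0^t\|\dot\beta\|^2\le J_0-J_t\le L/\lambda+\alpha b_t .$$
Expanding $\|\dot\beta-2\alpha\beta\|^2\ge0$ gives $\|\dot\beta\|^2\ge2\alpha\dot b-4\alpha^2b$. Together these yield
$$b_t\le2b_0+\frac L{\alpha\lambda}+4\alpha\int_0^tb .$$
By Grönwall's inequality, $b_t\le Ke^{4\alpha t}$. If $T(r')$ is finite, (8) requires $b\ge c\lambda$ at that time. Hence
$$T(r)\ge T(r')\ge\frac{\lambda(\log\lambda-K)}{C+\epsilon-\tau}.$$

*Upper bound.* Lemma F.2 applies on $[0,T(r_0))$. Fix $C_1\in(C_0,C)$. Call a time in this interval *good* if $\mathrm{err}$ is below a sufficiently small constant. The other times have total length at most $K\lambda$.

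Let $C'\in\{C_0,C_1\}$. At a good time with $\|p-p^*\|\le s(C')$, Lemma F.2 and Cauchy–Schwarz give
$$1-\zeta\le\frac{2\lambda}b\operatorname{avg}(h_e\,\xi^T\nabla h_e)\le\frac{2\lambda}b\sqrt P\,\frac{1-\zeta}{\sqrt{C'}} .$$
Therefore
$$4\lambda Q\ge4\lambda P/b\ge C'b/\lambda .\tag{9}$$
This holds with $C'=C_0$ at every good time. By (8) and $b\le D+K$, there is $\delta>0$ such that it holds with $C'=C_1$ at every good time with $D\le\delta\lambda$.

Let $\gamma$ be a continuous nonincreasing function equal to $C_1-\tau$ on $(-\infty,\delta\lambda/2]$ and to $C_0-\tau$ on $[\delta\lambda,\infty)$. Define
$$Z_t=\int_{D_0}^{D_t}\frac{ds}{\gamma(s)\max(s,b_{\min})}.$$
Recall that $b\ge\max(D,b_{\min})$. By (3) and (9), $\dot Z\ge1/\lambda$ at good times. By (3) alone, $\dot Z\ge-K/\lambda$ at all times. So $Z_t\ge t/\lambda-K$.

At a good time, (9) and $\lambda Q\le J_0$ also give $D\le b\le K\lambda$. Then $Z_t\le(\log\lambda)/(C_1-\tau)+K$. Every good time is therefore at most $\lambda\log\lambda/(C_1-\tau)+K\lambda$. Adding the length of the remaining times,
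$$T(r)\le T(r_0)\le\frac{\lambda\log\lambda}{C_1-\tau}+K\lambda .$$
Divide both bounds by $\lambda\log\lambda$ and let $\lambda\to\infty$. Then let $\epsilon\downarrow0$ and $C_1\uparrow C$. ∎

### D.2 Discussion of Regularity

**Lemma D.1.** *Suppose that $w^*\ne0$, that $P(p^*)=0$, and that the gradients $\nabla h_e(p^*)$ are linearly independent. Suppose that for some $\nu\ne0$, the Lagrangian $\mathcal L=R+\operatorname{avg}\nu_eh_e$ is stationary at $p^*$, with Hessian positive definite on the orthogonal complement of these gradients. Then $p^*$ is regular with $C=\operatorname{avg}\nu_e^2$.*

*Proof.* For large $K$, the function $\mathcal L+KP$ has zero gradient and positive definite Hessian at $p^*$. By Cauchy–Schwarz, near $p^*$,
$$R\ge R^*+c\|p-p^*\|^2-\sqrt{CP}-KP .$$
Since $P\to0$ at $p^*$, this gives (R1). For (R2), choose $\xi$ with $\xi^T\nabla h_e(p^*)=\nu_e/C$ for all $e$. ∎

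## E Extensions to Alternative Objectives

Replace the penalty by $Q=\operatorname{avg}\|X_e\|^2$, where $X_e=W^{\otimes j}Y_e(p)$ and $Y_e$ is a $C^2$ map into tensors of order $j$. Put $h_e=\langle w^{\otimes j},Y_e\rangle$, and define $P$ and regularity from these $h_e$.

**Corollary E.1.** *Theorem 5.1(1) holds for every $j$. Theorem 6.1 holds for $j=1$. For $j\ge2$ and $\tau=0$, the hypotheses of Theorem 6.1 give $T(r)=\Theta(\lambda)$.*

*Proof.* For $j=1$, the proofs of these two statements never use that $g_e$ is the gradient of $R^e$.

Let $j\ge2$ and $\tau=0$. Define $\Gamma=\operatorname{avg}\sum_{i=1}^jX_e^{(i)}X_e^{(i)T}$, where $X_e^{(i)}$ is the unfolding of $X_e$ along its $i$-th index. Differentiating $Q$ with $p$ fixed gives $(\partial_WQ)W^T=2\Gamma$. So $\dot M=4\lambda\Gamma$ and $\operatorname{tr}\Gamma=jQ$, and (4) holds with left side $2j\lambda Q$. For bounded $W$ and $p$, the partial derivatives of $Q$ are $O(\sqrt Q)$. These are the facts used for Theorem 5.1(1).

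Splitting $X_e$ along $\beta^{\otimes j}$ gives $Q=P/b^j+Q_\perp$, with $Q_\perp\le\operatorname{tr}(\Pi\Gamma)$. Lemma F.1 is therefore unchanged. Lemma F.2 holds with $b^j$ in place of $b$ in its last inequality, and with $\mathrm{err}=\|\nabla J\|+\lambda\sqrt{Q_\perp}$. Inequalities (7) and (9) also hold with $b^j$ in place of $b$.

Until $\|\beta\|$ reaches $L+1$, (7) gives $\|p_t-p^*\|^2\le K/\lambda$ and $J_0-J_t\le K/\lambda$. Hence $\|\beta_t-\beta_0\|\le\sqrt{Kt/\lambda}$, and $T(r)\ge c\lambda$.

Conversely, $\dot D\ge0$ always, and $\dot D\ge c\max(D,b_{\min})^j/\lambda$ at good times. Since $\int_{-L^2}^\infty\max(s,b_{\min})^{-j}ds$ is finite, the good times have total length $O(\lambda)$. So do the others. ∎

In the linear regime under Assumption 1, $w^*$ is regular for each penalty below. In each case $h_e(a,0)=0$, and $\nabla_vh_e(w^*)$ equals $\mu_e-\bar\mu$ times $-B$, $1$ and $V$ respectively. The proof of Lemma C.2 applies with the $a$-component of $\xi$ set to zero. Again $\chi=\bar\mu^T\Sigma^{-1}\bar\mu$.

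| Matched quantity | $Y_e$, before subtracting its average | Lifetime at $\tau=0$ |
|---|---|---|
| Classifier gradients (cf. Koyama and Yamaguchi, 2020) | $g_e$ | $(1+o(1))\,B^2\lambda\log\lambda/(A^2\chi)$ |
| Class-conditional feature means | $\mathbb E_e[yx]$ | $(1+o(1))\,\lambda\log\lambda/(A^2\chi)$ |
| Feature covariances (Sun and Saenko, 2016) | $\mathbb E_e[xx^T]$ | $\Theta(\lambda)$ |

## F Technical Lemmas

**Lemma F.1.** *Suppose $\|\Theta_0\|\le L$. Then $\|W\|_{\rm op}\le1+L+\|w\|$ at all times, and $\|\Psi\|_{\rm op}^2\le L^2e^{-2\rho t}$ whenever $b>0$. If $\|w\|\le K$ and $b>0$ on $[0,T)$, then*
$$\lambda\int_0^Te^{-2\rho t}Q_\perp\,dt\le K .$$

*Proof.* By (3), $e^{2\rho t}M$ is nondecreasing in the semidefinite order. Hence
$$WW^T\preceq\beta\beta^T+L^2e^{-2\rho t}I .$$
Multiplying by $\Pi$ on both sides bounds $\Psi$. If $b\le1$, the display gives $\|W\|_{\rm op}\le1+L$. If $b\ge1$, (2) gives $\|W\|_{\rm op}\le\|w\|+L$.

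Let $N=M+(L^2+1)I\succeq I$. The matrix $\Pi N=\Pi\big((L^2+1)I-WW^T\big)$ is bounded. Writing $\Pi=(\Pi N)N^{-1}$, we get
$$Q_\perp=\operatorname{tr}(\Pi\Gamma)\le K\operatorname{tr}(N^{-2}\Gamma).$$
By (3),
$$\frac d{dt}\big(e^{-2\rho t}\operatorname{tr}N^{-1}\big)=-e^{-2\rho t}\Big[4\lambda\operatorname{tr}(N^{-2}\Gamma)+2\rho(L^2+1)\operatorname{tr}N^{-2}\Big].$$
Integrate, and use $0\le\operatorname{tr}N^{-1}\le k$. ∎

**Lemma F.2.** *Suppose $\|\Theta_0\|\le L$ and $J_0\le K$. Suppose that on $[0,T)$ the predictor $p_t$ stays in a fixed compact set on which $w\ne0$. Then on this interval $\|W\|_F\le K$, $b-K\le D\le b$, and $b\ge b_{\min}$ for a constant $b_{\min}>0$. The quantity*
$$\mathrm{err}=\|\nabla J\|+\lambda\|\Psi\|_{\rm op}\sqrt{Q_\perp}$$
*satisfies $\int_0^T\mathrm{err}^2\le K\lambda$. Moreover, for every $\xi$,*
$$\Big|\xi^T\nabla R+\frac{2\lambda}b\operatorname{avg}\big(h_e\,\xi^T\nabla h_e\big)\Big|\le K\|\xi\|(\mathrm{err}+\rho).$$

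*Proof.* The first claims follow from Lemma F.1, from $D=b-\|W\|_F^2$, and from $\|w\|^2\le b\|W\|_{\rm op}^2$. Lemma F.1 also gives
$$\int_0^T\mathrm{err}^2\le2J_0+2L^2\lambda^2\int_0^Te^{-2\rho t}Q_\perp\le K\lambda .$$
Write $\xi=(\xi_\theta,\xi_w)$, and vary the parameters in the direction
$$\delta\theta=\xi_\theta,\qquad\delta W=\beta\xi_w^T/b,\qquad\delta\beta=0 .$$
This direction has norm at most $K\|\xi\|$. It moves $p$ by $\xi$ and fixes $b$ and $\Psi$. By (2), the derivative of $J$ along it is
$$\xi^T\nabla R+\frac{2\lambda}b\operatorname{avg}(h_e\,\xi^T\nabla h_e)+2\lambda\operatorname{avg}\langle\Psi g_e,\Psi\,\partial_\xi g_e\rangle+\rho\Big(\theta^T\xi_\theta+\frac{w^T\xi_w}b\Big).$$
In absolute value, the whole expression is at most $K\|\xi\|\,\|\nabla J\|$. The third term is at most $K\|\xi\|\lambda\|\Psi\|_{\rm op}\sqrt{Q_\perp}$, and the fourth is at most $K\|\xi\|\rho$. The claim follows. ∎
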